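# Exact identification rates under typing assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Assigning types to variables can reveal causal directions that conditional independences leave undetermined. Brouillard et al. (2022) proved an exponential upper bound on the probability that some direction between types remains unidentified in a random typed graph on $n$ vertices. We determine the exact exponential rate of this probability for all parameter values. It is always at least three times the earlier rate. When no edge probability equals one, we determine the probability up to a constant factor. For sparse graphs, we show that the identification threshold lies at edge probabilities of order $n^{-3/2}$, whereas the earlier bound requires them to be much larger than $n^{-1}$. We also compute the exact exponent above this threshold, on both sides of $n^{-1}$. Finally, for $k$ equally likely and densely interacting types, all directions are identified with high probability if and only if $k=o(n)$.

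## 1 Introduction

How many variables must a system have before their types reveal which way causation runs? Does the answer change when interactions are rare, or when types are numerous? These questions arise for the *type consistency* assumption of Brouillard et al. (2022), under which all edges between two given types point the same way. One informative configuration then orients a whole family of edges, called a *t-edge*.

The main theorem of that work bounds the probability that a growing random graph has an unoriented t-edge. Its proof follows a single vertex and waits for it to acquire two suitable children. The evidence carried by the other vertices is not used, and no lower bound is given.

We instead describe the graphs in which identification fails. Each contains an edge whose endpoints have almost the same parents. Moreover, for fixed parameters, the vertices of the two types involved must typically arrive in an almost sorted order. These facts lead to matching upper and lower bounds.

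**Contributions:**

- We give structural conditions that accompany every failure of identification (Section 4).
- We find the exact exponential rate of failure for all parameter values, and the exact polynomial factor when all edge probabilities are below one (Section 5.1).
- We prove a finite-$n$ bound that attains the sparse threshold, and compute the exact sparse exponents (Section 5.2).
- We give matching bounds that are uniform in the number of types (Section 5.3).

## 2 Problem formulation

**Equivalence classes.** Write $\mathrm{pa}(v)$ for the parents of $v$ in a directed acyclic graph (DAG). A *v-structure* is a pair of edges $x\to z\leftarrow y$ with $x,y$ nonadjacent. Markov equivalence of DAGs amounts to equality of their skeletons and of their v-structures (Verma and Pearl, 1990). An edge $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995, Lemma 1).

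**Types.** We use the framework of Brouillard et al. (2022). A *t-DAG* is a DAG whose vertices carry types in $\{1,\dots,k\}$. For $i\ne j$, the *t-edge* $E(i,j)$ consists of the edges from type $i$ to type $j$. A t-DAG is *consistent* if $E(i,j)$ and $E(j,i)$ are never both nonempty. The *t-MEC* $M_T(D)$ of a consistent t-DAG $D$ consists of the consistent t-DAGs that have the same vertex types as $D$ and are Markov equivalent to it.

A nonempty t-edge is *unoriented* if some member of $M_T(D)$ reverses it. Let $U$ be the number of unoriented t-edges.

**Random t-DAGs.** Take type probabilities $p_1,\dots,p_k\in(0,1)$ summing to one. Take also an interaction matrix $A=(p_{ij})\in[0,1]^{k\times k}$ with $p_{ij}p_{ji}=0$ for $i\ne j$.

**Definition 1 (Random growing t-DAG).** The vertices $1,\dots,n$ receive independent types $\tau_1,\dots,\tau_n$ with law $(p_l)$. Given the types, each edge $x\to y$ with $x<y$ is present independently with probability $p_{\tau_x\tau_y}$.

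Let $\mathcal E=\{(i,j):i\neq j,\ p_{ij}>0\}$. We assume $\mathcal E\ne\emptyset$, since otherwise $U=0$. Let $p_{\min}$ be the smallest probability of a type that occurs in a pair of $\mathcal E$.

## 3 Related work

**Typed graphs.** The result we improve is Theorem 1 of Brouillard et al. (2022). It states that, for $n\ge3$,

$$
P(U>0)\le 4\sum_{(i,j)\in\mathcal E}e^{-r_{ij}n},\qquad
r_{ij}=-\tfrac13\ln\max\{1-p_i,\ 1-p_jp_{ij}(1-p_{jj})\}. \tag{1}
$$

To our knowledge, this is still the best available bound on $P(U>0)$. Brouillard, Drouin and Sridhar (2026) study latent types in a similar model, with an acyclic type graph and no intra-type edges. They give an exponential upper bound for a different event, the absence of a full-length oriented path.

**Tiered background knowledge.** Bang and Didelez (2023) characterize equivalence classes when groups of variables come with a known order. Here the directions between groups are unknown and may form cycles.

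**Untyped graphs.** Katz et al. (2019) study ordered Erdős–Rényi DAGs of constant density. They show that the expected number of unoriented edges converges to a constant. The closest structural precedent for our argument is Chickering (1995), who finds a covered edge among those on which two equivalent DAGs disagree. Proposition 2 adapts his extremal choice to inter-type edges.

## 4 Unoriented t-edges

In this section, $D$ is a consistent t-DAG whose vertices are numbered in a topological order. For a fixed pair $(i,j)$ and a vertex $x$ of type $i$, let $N(x)$ be its set of type-$j$ children. The proofs are in Appendix A.

**Proposition 1.** *Suppose that $E(i,j)$ is unoriented.*

1. *If $x$ has type $i$ and $y\in N(x)$, then the type-$j$ parents of $y$ are exactly the elements of $N(x)$ that precede $y$. In particular, $N(x)$ is a clique.*
2. *The type-$i$ parents of any type-$j$ vertex form a clique.*

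That $N(x)$ is a clique is the two-type fork rule of Brouillard et al. (2022). Exact rates also require control over the other types, which comes from the following notion.

**Definition 2 (Witness).** An edge $u\to w$ of an unoriented t-edge $E(i,j)$ is an *$(i,j)$-witness* if $\mathrm{pa}(w)\setminus\{u\}\subseteq\mathrm{pa}(u)$ and every vertex of $\mathrm{pa}(u)\setminus\mathrm{pa}(w)$ has type $i$.

**Proposition 2.** *If $U>0$, then $D$ contains a witness. For any $(i,j)$-witness $u\to w$, the vertex $w$ has no type-$j$ parent, and $w=\min N(u)$.*

The last proposition handles $p_{jj}=1$, a case in which (1) is vacuous.

**Proposition 3.** *Let $u\to w$ be an $(i,j)$-witness, and suppose that the set $J$ of type-$j$ vertices is a clique. Then:*

1. *$w=\min J$, and $N(u)$ is an initial segment of $J$;*
2. *no type-$i$ vertex after $w$ has a child in $J$;*
3. *no vertex outside $J$ and after $w$ has a child in $N(u)$.*

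## 5 Identification for random graphs

The theorems of this section are proved in Appendix B.

### 5.1 Fixed parameters

For $(i,j)\in\mathcal E$, define

$$
\begin{aligned}
\alpha_{ij}&=\sum_{l\ne i}p_l\big[p_{li}p_{lj}+(1-p_{li})(1-p_{lj})\big],\\
\beta_{ij}&=1-p_i-p_jp_{ij},\\
\gamma_{ij}&=1-p_j,\\
\zeta_{ij}&=\mathbf 1\{p_{jj}=1\}\Big(p_jp_{ij}+\sum_{l:\,p_{lj}=0}p_l\Big).
\end{aligned}
$$

Set

$$
\lambda=\max_{(i,j)\in\mathcal E}\max\{\alpha_{ij},\beta_{ij},\gamma_{ij},\zeta_{ij}\}.
$$

**Theorem 1 (Exact rate).** *Fix the type probabilities and the interaction matrix.*

*(a) For all parameter values,*
$$\lim_{n\to\infty}P(U>0)^{1/n}=\lambda.$$

*(b) Suppose that every entry of $A$ is below one. Let $\kappa+1$ be the largest number of coordinates equal to $\lambda$ in any triple $(\alpha_{ij},\beta_{ij},\gamma_{ij})$ with $(i,j)\in\mathcal E$. Then*
$$P(U>0)=\Theta(n^{\kappa}\lambda^n).$$

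To see where these numbers come from, consider a t-edge consisting of one covered edge $u\to w$. A vertex before $u$ avoids type $i$ and keeps the edge covered with probability $\alpha_{ij}$. A later vertex avoids type $i$ and adds nothing to the t-edge with probability $\beta_{ij}$. Once further type-$i$ vertices appear, the t-edge is preserved by avoiding type $j$, which has probability $\gamma_{ij}$ per vertex. Ties between these three phases produce the factor $n^\kappa$. The quantity $\zeta_{ij}$ accounts for reversing a large clique. The main work is to show that no other way of failing is substantially more likely.

Since $\lambda\le1-p_{\min}$, we always have
$$-\ln\lambda\ \ge\ 3\min_{(i,j)\in\mathcal E}r_{ij}.$$
The gain can be much larger. The simulations of Brouillard et al. (2022) use ten equally likely types and inter-type edge probability $0.2$. There, (1) gives rate $0.0067$ without intra-type edges, and rate $0.0034$ at intra-type probability $0.5$. The exact rate in both cases is $-\ln0.9\approx0.105$.

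The rate need not be governed by $p_{\min}$ alone. For two types with $p_1=1/3$, $p_{11}=0$ and $p_{12}=p_{22}=1/2$, the failure probability is $\Theta(n^23^{-n})$, while (1) gives $4(5/6)^{n/3}$.

Without intra-type edges, $|M_T(D)|>1$ is equivalent to $U>0$. This gives the rate at which the whole graph is identified.

**Corollary 1.** *If $p_{ll}=0$ for every $l$, then $P(|M_T(D)|>1)^{1/n}\to\lambda$. If, in addition, every entry of $A$ is below one, then $P(|M_T(D)|>1)=\Theta(n^\kappa\lambda^n)$.*

**Remark 1.** One may also count a pair $(i,j)\in\mathcal E$ as a failure when its t-edge is empty. The limit in Theorem 1(a) is then $1-p_{\min}$ (see Appendix B.2).

### 5.2 Sparse interactions

The next bound holds at every $n$, so the parameters may vary with $n$.

**Theorem 2 (Finite-$n$ bound).** *For all $n$ and all parameter values,*
$$
P(U>0)\le4\sum_{(i,j)\in\mathcal E}\exp\Big(-\frac{1}{1000}\min\big\{np_i,\ np_j,\ n^3p_ip_j^2p_{ij}^2\big\}\Big).
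$$

To show that this scaling is sharp, fix the type probabilities and an interaction matrix $B=(b_{lm})$, and take $A=\theta B$ with $\theta=\theta_n\to0$. For a nonempty set $R\subseteq\mathcal E$ and a type $c$, put

$$
\mathrm{in}_c=\sum_lp_lb_{lc},\qquad
\mathrm{in}^R_c=\sum_{l:(l,c)\in R}p_lb_{lc},\qquad
\mathrm{out}^R_c=\sum_{l:(c,l)\in R}p_lb_{cl},
$$

and define

$$
\Phi(R)=\frac16\sum_cp_c\Big[\mathrm{in}_c^2-(\mathrm{in}_c-\mathrm{in}_c^R)^2+(\mathrm{out}_c^R)^2+(\mathrm{in}_c-\mathrm{in}_c^R-p_cb_{cc})\,\mathrm{out}_c^R\Big].
$$

Then $\Phi(R)>0$. Asymptotically, $\Phi(R)n^3\theta^2$ is the expected number of two-edge paths that prevent reversing exactly the t-edges in $R$. We write $a\ll b$ when $a/b\to0$.

**Theorem 3 (Sparse rates).** *Let $A=\theta B$ with $\theta\to0$.*

*(a) If $n^{-2}\ll\theta\ll n^{-3/2}$, then $P(U>0)\to1$.*

*(b) If $n^{-3/2}\ll\theta\ll n^{-1}$, then*
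$$-\ln P(U>0)\sim n^3\theta^2\min_{\emptyset\ne R\subseteq\mathcal E}\Phi(R).$$

*(c) If $\theta=\Theta(n^{-1})$, then $-\ln P(U>0)=\Theta(n)$.*

*(d) If $\theta\gg n^{-1}$, then $P(U>0)^{1/n}\to1-p_{\min}$.*

Thus all t-edges are oriented with high probability once the expected number of edges is much larger than $\sqrt n$. Bound (1) tends to zero only when that number is much larger than $n$.

### 5.3 Many types

**Theorem 4 (Uniformity in $k$).** *Fix $\varepsilon\in(0,1/2]$. Suppose that $p_l=1/k$ for all $l$ and that every nonzero entry of $A$ lies in $[\varepsilon,1-\varepsilon]$. Suppose also that, for every $j$, at least $\max\{2,\varepsilon k\}$ types $i$ satisfy $(i,j)\in\mathcal E$. Then, for all $n\ge3$,*
$$
\varepsilon^2(1-1/k)^n\le P(U>0)\le C_\varepsilon(1-1/k)^n,
$$
*where $C_\varepsilon$ depends only on $\varepsilon$. In particular, $P(U>0)\to0$ if and only if $n/k\to\infty$.*

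Suppose that every pair of types interacts in an independently and uniformly chosen direction, as in the simulations mentioned above. The condition on $\mathcal E$ then holds for $\varepsilon\le 1/4$ with probability tending to one as $k\to\infty$. Under the hypotheses of Theorem 4, the right side of (1) is at least $4\varepsilon k^2(1-1/k)^{n/3}$, so that bound requires $n\ge(6-o(1))k\ln k$.

## 6 Discussion

Type consistency identifies directions faster than was known, and it does so in much sparser graphs and with more types. Each of these improvements comes with a matching lower bound on the failure probability. The results concern the t-MEC itself, so errors in estimating conditional independences from samples are a separate matter.

Two refinements remain open: the subexponential factor in Theorem 1 when some edge probability equals one, and the constant in Theorem 3(c). The constant in Theorem 2 has not been optimized, and (1) may be numerically smaller for some parameters.

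## Appendix A. Proof of propositions

We repeatedly use the following fact: an edge on which two equivalent DAGs disagree lies in no v-structure of either.

**Proof of Proposition 1.** Let $D'\in M_T(D)$ reverse $E(i,j)$, and let $y\in N(x)$. If $y'\in N(x)$ precedes $y$, then $D'$ contains $y'\to x\leftarrow y$. Hence $y'$ and $y$ are adjacent, and $y'\to y$ in $D$.

Conversely, $x\to y$ lies in no v-structure of $D$, so every other parent of $y$ is adjacent to $x$. For a parent of type $j$, consistency places it in $N(x)$, which completes (1). For parents of type $i$, this adjacency gives (2). ∎

**Proof of Proposition 2.** Let $D'\in M_T(D)$ reverse some t-edge. Among the inter-type edges $u\to w$ of $D$ that are reversed in $D'$, choose one with $w$ smallest and, subject to that, with $u$ largest. Let $i$ and $j$ be the types of $u$ and $w$.

Let $x\in\mathrm{pa}(u)\setminus\mathrm{pa}(w)$. Since $x<w$, the vertices $x$ and $w$ are nonadjacent. The edge $x\to u$ must be reversed, since otherwise $x\to u\leftarrow w$ would be a v-structure of $D'$. By minimality of $w$, this edge is intra-type, so $x$ has type $i$.

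Now let $x\in\mathrm{pa}(w)\setminus\{u\}$. Then $x$ is adjacent to $u$. Suppose that $u\to x$, so that $u<x<w$.

- If $x$ has type $j$, then $u\to x$ is reversed, contradicting the choice of $w$.
- If $x$ has type $i$, then $x\to w$ is reversed, contradicting the choice of $u$.
- Otherwise both edges are inter-type, and neither is reversed, by the choice of $w$ and $u$. Then $D'$ contains the cycle $u\to x\to w\to u$.

Hence $x\to u$, and $u\to w$ is a witness.

For any witness, a type-$j$ parent of $w$ would be a parent of $u$, contradicting consistency. Proposition 1(1) then gives $w=\min N(u)$. ∎

**Proof of Proposition 3.** Since $w$ has no parent in the clique $J$, it is the first element of $J$. By Proposition 1(1), every $N(x)$ is an initial segment of $J$. A nonempty $N(x)$ therefore contains $w$, which forces $x<w$. This proves (1) and (2).

For (3), suppose that $z>w$, $z\notin J$, and $z\to y$ with $y\in N(u)$. Then $w\to y$. Consistency rules out $w\to z$, so $w\to y\leftarrow z$ is a v-structure.

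Let $D'\in M_T(D)$ reverse $E(i,j)$. It contains $z\to y\to u$ and $w\to u$. The vertices $z$ and $u$ are adjacent, because $u\to y$ lies in no v-structure of $D$. Acyclicity forces $z\to u$ in $D'$. Thus $z\to u\leftarrow w$ is a v-structure of $D'$ containing a reversed edge, a contradiction. ∎

## Appendix B. Identification results for random graphs

We use the following standard inequalities (Alon and Spencer, 2016; McDiarmid, 1989).

- **Chernoff.** A sum $X$ of independent indicators with mean $\mu$ satisfies $P(X\le\mu-t)\le e^{-t^2/(2\mu)}$ for $t\ge0$.
- **Bounded differences.** If changing one of $n$ independent inputs changes $F$ by at most $L$, then $P(|F-\mathbb EF|\ge t)\le2e^{-2t^2/(nL^2)}$.
- **Harris and Janson.** Suppose edges are independent, and let $H_a$ be the event that all edges of a set $S_a$ are present. Then
$$\prod_a(1-P(H_a))\le P(\text{no }H_a\text{ occurs})\le\exp\Big(-\sum_aP(H_a)+\Delta\Big),$$
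where $\Delta$ is the sum of $P(H_a\cap H_b)$ over pairs $a\ne b$ with $S_a\cap S_b\ne\emptyset$.

When $(i,j)$ is fixed, we drop these subscripts and write $q=p_{ij}$ and $s=p_{jj}$. The sets of vertices of types $i$ and $j$ are $I$ and $J$. We also write

$$
h_n(x_1,\dots,x_t)=\sum_{\substack{a_1+\dots+a_t=n\\ a_1,\dots,a_t\ge0}}x_1^{a_1}\cdots x_t^{a_t}.
$$

### B.1 Lower bounds

**Lemma 1.** *For $(i,j)\in\mathcal E$ and $n\ge3$,*
$$
P(U>0)\ge p_i^2p_jq\,h_{n-3}(\alpha,\beta,\gamma)
\qquad\text{and}\qquad
P(U>0)\ge p_ip_jq\,\zeta^{n-2}.
$$

**Proof.** For $a+b+c=n-3$, put $u=a+1$ and $w=a+2$. Consider the following event.

- The vertices $u,w$ have types $i,j$, and $u\to w$.
- Each of the first $a$ vertices has type other than $i$ and is a parent of both or neither of $u,w$.
- Each of the $b$ vertices following $w$ has type other than $i$ and lies outside $N(u)$.
- The next vertex has type $i$, and the last $c$ vertices have types other than $j$.

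Its probability is $p_i^2p_jq\,\alpha^a\beta^b\gamma^c$. On this event, $E(i,j)$ consists of the single covered edge $u\to w$, so it is unoriented. The positions of the first two type-$i$ vertices determine $(a,b,c)$. The events are therefore disjoint, and summing gives the first bound.

For the second bound we may assume $s=1$. Require that vertices $1,2$ have types $i,j$ and that $1\to2$. Require also that every later vertex either belongs to $N(1)$ or has a type $l$ with $p_{lj}=0$. This has probability $p_ip_jq\,\zeta^{n-2}$.

The set $\{1\}\cup J$ is then a clique that receives no edge from outside. Reversing all of its edges preserves acyclicity and v-structures. It also preserves consistency, since $I=\{1\}$. Hence $U>0$. ∎

### B.2 Proof of Theorem 1(a)

Lemma 1 gives $\liminf P(U>0)^{1/n}\ge\lambda$. The upper bound uses a simple observation.

**Lemma 2 (Cutting).** *Let $X,Y$ be disjoint subsets of an interval of vertices. Suppose that there are no $m$ elements of $X$ that all precede $m$ elements of $Y$. Then the interval splits into an initial part with at most $m$ elements of $X$ and a final part with at most $m$ elements of $Y$.*

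**Proof.** Cut just after the $m$-th element of $X$, or at the end if there is no such element. ∎

**Regular graphs.** Let $q_0$ be the smallest positive entry of $A$. Fix $0<\delta<q_0/8$ and put $m=\lceil\delta n\rceil$. Call the graph *regular* if both of the following hold.

- (R1) For each type $l$ with $p_{ll}<1$, every clique of type-$l$ vertices has fewer than $\delta m$ elements.
- (R2) Let $Y$ consist of $m$ vertices of one type $j$. Let $X$ consist of $m$ vertices preceding all of $Y$, each having a type $l$ with $p_{lj}>0$. For all such $j,X,Y$, there are at least $\delta m^2$ edges from $X$ to $Y$.

Condition on the types. A given set violates (R1) with probability $e^{-\Omega(n^2)}$. By Chernoff's inequality, a given pair violates (R2) with probability at most $e^{-q_0m^2/8}$. There are at most $2^n$ sets and $4^n$ pairs. Thus the graph is regular with probability $1-e^{-\Omega(n^2)}$.

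Suppose that the graph is regular and that $U>0$. Take an $(i,j)$-witness $u\to w$. We assign a test to each $v\notin\{u,w\}$ in such a way that at most $4m$ vertices fail.

**Case $s<1$.** By Proposition 1 and (R1), every $N(x)$ has fewer than $\delta m$ elements. By (R2), Lemma 2 applies to $I,J$ on the whole vertex set. Use the following tests.

| Position of $v$ | Test | Probability |
|---|---|---|
| initial part, $v<u$ | $v\notin I$, and $v$ is a parent of both or neither of $u,w$ | $\alpha$ |
| initial part, $v>u$ | $v\notin I\cup N(u)$ | $\beta$ |
| final part | $v\notin J$ | $\gamma$ |

By the definition of a witness, a failing vertex is a type-$i$ vertex of the initial part, a type-$j$ vertex of the final part, or an element of $N(u)$. There are at most $3m$ of these.

**Case $s=1$.** Put $y^*=\max N(u)$, and let $X$ be the set of vertices whose type $l\ne j$ satisfies $p_{lj}>0$. By Proposition 3 and (R2), Lemma 2 applies to $X,J$ within $(w,y^*]$. It also applies to $I,J$ within $(y^*,n]$. Use the following tests.

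| Position of $v$ | Test | Probability |
|---|---|---|
| initial part of $(w,y^*]$ | $v\in N(u)$ or $p_{\tau_vj}=0$ | $\zeta$ |
| initial part of $(y^*,n]$ | $v\notin I\cup N(u)$ | $\beta$ |
| before $w$, or in either final part | $v\notin J$ | $\gamma$ |

By Proposition 3(1), no vertex before $w$ fails, and at most $m$ fail in each of the four parts.

**Union bound.** There are at most $k^2(n+1)^5$ choices of $i,j,u,w,y^*$ and the cuts. Fix a choice, and condition only on $\tau_u=i$ and $\tau_w=j$. The test of $v$ depends only on its type and its edges with $u,w$. The tests are therefore independent, with the listed probabilities, each at most $\lambda$.

Choosing a set of $4m$ vertices that contains all failures gives, for large $n$,
$$
P(U>0)\le k^2(n+1)^5\binom n{4m}\lambda^{n-2-4m}+e^{-\Omega(n^2)}.
$$
Take $n$-th roots, let $n\to\infty$, and then let $\delta\to0$. This proves part (a). ∎

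**Proof of Remark 1.** If Lemma 2 applies to $I,J$, then all but $2m$ vertices avoid type $i$ before the cut and type $j$ after it. The probability of this is at most
$$
(n+1)\binom n{2m}(1-p_{\min})^{n-2m}. \tag{2}
$$
In a regular graph, Lemma 2 applies whenever $E(i,j)$ is empty. Together with Theorem 1(a) and $\lambda\le1-p_{\min}$, this gives the upper bound on letting $\delta\to0$. For the lower bound, a type attaining $p_{\min}$ is absent with probability $(1-p_{\min})^n$. ∎

### B.3 Proofs of Theorems 1(b) and 4

In this subsection, every nonzero entry of $A$ lies in $[\varepsilon,1-\varepsilon]$. The letter $C$ denotes constants that depend only on $\varepsilon$.

Fix $(i,j)\in\mathcal E$ and positions $u<w$. Let $W_{uw}$ be the event that $u\to w$ is an $(i,j)$-witness. For $v\notin\{u,w\}$ and a type $l$, define $g_v(l)$ by the following table.

| | $v<u$ | $u<v<w$ | $v>w$ |
|---|---|---|---|
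| $l=i$ | $1-q(1-p_{ii})$ | $1-q$ | $1$ |
| $l=j$ | $1-s$ | $(1-s)(1-q)$ | $1-q$ |
| $l\ne i,j$ | $p_{li}p_{lj}+(1-p_{li})(1-p_{lj})$ | $1-p_{lj}$ | $1$ |

Consider a type sequence $\tau$ with $\tau_u=i$ and $\tau_w=j$. Put $I'=I\setminus\{u\}$ and $J'=J\setminus\{w\}$. For $x\in I'$, let $d_x$ be the number of elements of $J'$ after $x$. Define
$$
G(\tau)=\prod_{v\ne u,w}g_v(\tau_v),\qquad L(\tau)=\sum_{x\in I'}d_x.
$$
Call $\tau$ *sorted* if $L(\tau)=0$, that is, if all of $J'$ precedes all of $I'$.

**Lemma 3.** *With $\rho=(1-\varepsilon^3)^{1/4}$, we have $P(W_{uw}\mid\tau)\le C\,G(\tau)\rho^{L(\tau)}$.*

**Proof.** We examine three disjoint groups of potential edges.

*Edges into $u$ or $w$ from outside $J\cup\{u\}$.* Let $v\notin J\cup\{u\}$. The definition of a witness imposes the following conditions.

- If $v<u$ has type $i$, then $v\to w$ implies $v\to u$.
- If $v<u$ has any other type, it is a parent of both or neither of $u,w$.
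- If $u<v<w$, it is not a parent of $w$.

These conditions hold independently, with joint probability $\prod_{v\notin J\cup\{u\}}g_v(\tau_v)$.

*Edges inside $J$ and from $u$ to $J$.* We require that $w=\min N(u)$, that $w$ has no parent in $J$, and that $N(u)$ satisfies Proposition 1(1). The case $N(u)=\{w\}$ has probability $q\prod_{v\in J'}g_v(j)$.

Each additional element $y$ of a prescribed set $N(u)$ contributes a factor $q/(1-q)\le1/\varepsilon$. It also requires the parents of $y$ in $J$ to equal a prescribed nonempty set. If $t$ elements of $J$ precede $y$, this has probability at most $(1-\varepsilon)^t$; the probability is zero when $s=0$. Different vertices $y$ involve disjoint edges and different values of $t$. Summing over the possible sets $N(u)$ gives at most
$$
\prod_{t\ge1}\big(1+\varepsilon^{-1}(1-\varepsilon)^t\big)\prod_{v\in J'}g_v(j)\le C\prod_{v\in J'}g_v(j).
$$

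*Edges inside $I'$ and from $I'$ to $J'$.* Condition on the first two groups. Write $L=L(\tau)$, and let $m$ be the number of $x\in I'$ with $d_x\ge1$. We bound the remaining probability in two ways.

First, for each $x\in I'$, choose $\lfloor d_x/2\rfloor$ disjoint pairs $y<y'$ of later vertices in $J'$. If $y\to y'$, Proposition 1(1) forbids $N(x)\cap\{y,y'\}=\{y'\}$. Otherwise it forbids $\{y,y'\}\subseteq N(x)$. These forbidden events are independent, and each has probability at least $\varepsilon^2$. There are at least $(L-m)/2$ of them.

Second, if $m\ge1$, let $y=\max J'$. Form $\lfloor m/2\rfloor$ disjoint pairs $x,x'$ from the $m$ elements of $I'$ before $y$. Proposition 1(2) forbids $x\to y\leftarrow x'$ with $x,x'$ nonadjacent. These events are independent, and each has probability $q^2(1-p_{ii})\ge\varepsilon^3$.

The better of the two bounds is at most
$$
(1-\varepsilon^3)^{\max\{L-m,\ m-1\}/2}\le\rho^{L-1}.
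$$
Multiplying the bounds for the three groups proves the lemma. ∎

The next lemma shows that unsorted sequences contribute only a constant factor. It uses the classical encoding of binary words by integer partitions (see Andrews, 1976).

**Lemma 4.** *We have $P(W_{uw})\le C\sum_{\tau\ \mathrm{sorted}}P(\tau)G(\tau)$.*

**Proof.** Given $\tau$, permute the labels on $I'\cup J'$ to obtain a sorted sequence $\tau^*$. Then $P(\tau^*)=P(\tau)$.

Suppose that $t$ of the first $|J'|$ positions of $I'\cup J'$ have type $i$ in $\tau$. Exactly $t$ of the remaining positions then have type $j$. Hence $t^2\le L(\tau)$, and $\tau$ differs from $\tau^*$ in $2t$ positions. Since $g_v(i),g_v(j)\in[\varepsilon^2,1]$,
$$
G(\tau)\le\varepsilon^{-4\sqrt{L(\tau)}}\,G(\tau^*).
$$

Given $\tau^*$, the sequence $\tau$ is determined by the nonincreasing list $(d_x)_{x\in I'}$. The nonzero terms of this list form a partition of $L(\tau)$, and an integer $L$ has at most $e^{3\sqrt L}$ partitions. By Lemma 3, the sequences that sort to $\tau^*$ contribute at most
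$$
C\,P(\tau^*)G(\tau^*)\sum_{L\ge0}e^{3\sqrt L}\,\varepsilon^{-4\sqrt L}\rho^L.
$$
The series converges, and its sum depends only on $\varepsilon$. ∎

**Summing over sorted sequences.** In the three columns of the table, $\sum_{l\ne i}p_lg_v(l)$ takes values $\alpha,\alpha',\beta$, and $\sum_{l\ne j}p_lg_v(l)$ takes values $\gamma',\gamma'',\gamma$. This defines $\alpha'$, $\gamma'$ and $\gamma''$.

In a sorted sequence, either $I'$ is empty or it has a first element $c$. Apart from $u,w$, vertices before $c$ avoid type $i$, and vertices after $c$ avoid type $j$. The vertex $c$ contributes a factor of at most $p_i$. We sum over all positions in the four cases $I'=\emptyset$, $c>w$, $u<c<w$ and $c<u$. Lemma 4 gives

$$
\begin{aligned}
\sum_{u<w}P(W_{uw})\le Cp_ip_j\Big[\,&h_{n-2}(\alpha,\alpha',\beta)+p_i\,h_{n-3}(\alpha,\alpha',\beta,\gamma)\\
&+p_i\,h_{n-3}(\alpha,\alpha',\gamma'',\gamma)+p_i\,h_{n-3}(\alpha,\gamma',\gamma'',\gamma)\Big].
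\end{aligned}\tag{3}
$$

By Proposition 2, the sum of (3) over $(i,j)\in\mathcal E$ bounds $P(U>0)$.

**Proof of Theorem 1(b).** Since $A$ is fixed and has no entry equal to one, a suitable $\varepsilon$ exists and all $\zeta_{ij}$ vanish. The first row of the table shows that $\gamma',\gamma''<\gamma\le\lambda$.

We claim that also $\alpha'<\lambda$. If $(l,i)\in\mathcal E$ for some $l$, then $\alpha'\le\beta<1-p_i=\gamma_{li}\le\lambda$. Otherwise $p_{li}=0$ for all $l\ne i$, and so $\alpha-\alpha'=p_j(1-s)q>0$.

Thus every polynomial in (3) has all its arguments at most $\lambda$, and at most $\kappa+1$ of them equal $\lambda$. Summing geometric series over the smaller arguments shows that it is $O(n^\kappa\lambda^n)$.

For a pair attaining the maximum that defines $\kappa$,
$$h_{n-3}(\alpha,\beta,\gamma)\ge\binom{n-3+\kappa}{\kappa}\lambda^{n-3}.$$
Lemma 1 then gives the matching lower bound. ∎

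**Proof of Theorem 4.** Here $\gamma=1-1/k\ge1/2$ and $\gamma-\beta\ge\varepsilon/k$. At least $\varepsilon k/2$ types $l\ne i,j$ satisfy $p_{lj}>0$. For each of them, $g_v(l)\le1-\varepsilon$ in the first two columns of the table. Hence
$$\alpha,\ \alpha',\ \gamma',\ \gamma''\le\gamma-\varepsilon^2/2.$$

For $0\le x_1,\dots,x_t<\gamma$, geometric summation gives
$$h_n(x_1,\dots,x_t,\gamma)\le\gamma^n\prod_{a=1}^t(\gamma-x_a)^{-1}.$$
Apply this to (3), after increasing $\beta$ to $\gamma$ in the first term. In the second term, $p_i(\gamma-\beta)^{-1}\le1/\varepsilon$. The right side of (3) is therefore at most $Ck^{-2}\gamma^n$. Summing over $\mathcal E$ proves the upper bound.

For the lower bound, require that vertices $1,2$ have types $(i,j)\in\mathcal E$, that $1\to2$, and that no later vertex has type $j$. Then $E(i,j)$ is a single covered edge. There are at least $\varepsilon k^2$ such events. They are disjoint, and each has probability at least $\varepsilon k^{-2}\gamma^n$. ∎

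### B.4 Proof of Theorem 2

Fix $(i,j)\in\mathcal E$ and let $M=\min\{np_i,np_j,n^3p_ip_j^2q^2\}$. It suffices to show that the conclusion of Proposition 1(1) holds with probability at most $4e^{-M/1000}$. We may assume $M\ge1000$, since otherwise this bound exceeds one.

Split the vertices into three consecutive blocks, each of size at least $0.33n$. Let $Y_0$ and $Y$ be the sets of type-$j$ vertices in the first and third blocks. Let $X$ be the set of type-$i$ vertices in the second. By Chernoff's inequality, except with probability at most $3e^{-M/25}$,
$$|Y_0|,|Y|\ge np_j/6\qquad\text{and}\qquad|X|\ge np_i/6.$$
Condition on a type sequence with these properties.

**Case $q\le1/2$.** Condition also on the edges inside $J$. Suppose that $x\in I$ precedes $d\ge1$ vertices of $J$. A nonempty set $N(x)$ satisfying Proposition 1(1) is determined by its last element, so there are at most $d$ such sets. Each has probability at most $q(1-q)^{d-1}$. Hence $N(x)$ satisfies the condition with probability at most
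$$
(1-q)^d+dq(1-q)^{d-1}\le(1+z)e^{-z},\qquad z=(d-1)q. \tag{4}
$$
These events are independent for different $x$. For $x\in X$, we have $z\ge np_jq/7$. Since $z-\ln(1+z)\ge0.3\min\{1,z^2\}$, the product of (4) over $X$ is at most $e^{-M/980}$.

**Case $q>1/2$.** Choose at least $M/13$ disjoint quadruples $(y_0,x,y,y')$ with $y_0\in Y_0$, $x\in X$, and $y<y'$ in $Y$. Proposition 1(1) forbids both of the following events.

- The edges $y_0\to y$ and $x\to y$ are present. This has probability $qs$.
- The edges $x\to y$ and $x\to y'$ are present, and $y,y'$ are nonadjacent. This has probability $q^2(1-s)$.

One of these probabilities is at least $1/8$. The quadruples are independent, so the condition holds with probability at most $e^{-M/104}$.

In both cases the total is at most $4e^{-M/1000}$. A union bound over $\mathcal E$ completes the proof. ∎

### B.5 Proof of Theorem 3

Put $\mu=n^3\theta^2$. By bounded differences, the following holds with probability $1-e^{-\Omega(n)}$:
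$$
\#\{x<y:\tau_x=i,\ \tau_y=j\}\ge p_ip_jn^2/4\quad\text{for all }(i,j)\in\mathcal E. \tag{5}
$$
Given a type sequence satisfying (5), any specified t-edge indexed by $\mathcal E$ is empty with probability $e^{-\Omega(n^2\theta)}$.

**Part (a).** The expected number of pairs of edges sharing a vertex is $O(\mu)=o(1)$. With high probability, the graph is therefore a matching that contains an inter-type edge. Reversing all of its edges shows that $U>0$.

**Part (b).** Here $\mu\to\infty$ and $\mu=o(n)$. Fix a nonempty $R\subseteq\mathcal E$, and call an edge *marked* if its pair of types is in $R$. An *$R$-obstruction* is a pair of edges of one of the following forms, whether or not $x,y$ are adjacent:

1. $x\to z\leftarrow y$, with at least one edge marked;
2. $x\leftarrow z\to y$, with both edges marked;
3. $x\to z\to y$, with $z\to y$ marked and $x\to z$ an unmarked inter-type edge.

Write the conditional expected number of $R$-obstructions as $\theta^2F_R(\tau)$. Each triple of positions supports one potential path of each form. Given that its center $z$ has type $c$, the three forms have probabilities $\theta^2$ times
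$$
\mathrm{in}_c^2-(\mathrm{in}_c-\mathrm{in}_c^R)^2,\qquad
(\mathrm{out}_c^R)^2,\qquad
(\mathrm{in}_c-\mathrm{in}_c^R-p_cb_{cc})\,\mathrm{out}_c^R,
$$
respectively. Thus $\mathbb EF_R=6\binom n3\Phi(R)$.

Changing one type changes $F_R$ by $O(n^2)$. Fix $\eta>0$. With probability $1-e^{-\Omega(n)}$, property (5) holds and $|F_R-\Phi(R)n^3|\le\eta n^3$ for every $R$. Since $\mu=o(n)$, the exceptional probability is negligible. Condition on a type sequence with these properties; all estimates below are uniform over such sequences.

*Lower bound.* The expected number of connected three-edge subgraphs is $O(n^4\theta^3)=o(\mu)$. By Harris's inequality, with probability at least
$$\exp\big(-(\Phi(R)+\eta+o(1))\mu\big),$$
there is neither such a subgraph nor an $R$-obstruction. Every component then has at most two edges.

Reverse all marked edges. In each path $x\to z\to y$ with $z\to y$ marked and $x\to z$ intra-type, reverse $x\to z$ as well. Colliders are unchanged, and at most one edge of each fork is reversed. Whenever the second edge of a directed path is reversed, so is the first. Hence the v-structures are preserved. The result is acyclic because the skeleton is a forest, and consistent because t-edges are reversed in full.

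Thus $U>0$ provided that a marked edge exists. No marked edge exists with probability $e^{-\Omega(n^2\theta)}$, which is negligible since $n^2\theta\gg\mu$.

*Upper bound.* If $U>0$, some member of the t-MEC reverses exactly the t-edges in some nonempty set $R$. Every $R$-obstruction must then lie in a triangle, since otherwise this reversal would create or destroy a v-structure. Remove the vertices of a maximal family of vertex-disjoint triangles. The remaining graph has no triangle, and hence no $R$-obstruction.

For large $n$, the expected number of families of $t$ vertex-disjoint triangles is at most $(n\theta)^{3t}/t!\le1/t!$. A family of size $\lceil\mu\rceil$ therefore exists with probability at most $1/\lceil\mu\rceil!$.

Fix a potential family of size $t<\lceil\mu\rceil$. The graph on the remaining vertices is independent of the edges of this family. Only $o(n)$ vertices are removed, so the expected number of remaining $R$-obstructions is at least $(\Phi(R)-\eta-o(1))\mu$.

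Two distinct obstructions that share an edge involve three edges and at most four vertices. Janson's inequality thus applies with $\Delta=O(n^4\theta^3)=o(\mu)$. Summing over the families and over $R$ gives
$$
P(U>0\mid\tau)\le\frac1{\lceil\mu\rceil!}+\Big(\sum_{t\ge0}\frac1{t!}\Big)\sum_{R\ne\emptyset}\exp\big(-(\Phi(R)-\eta-o(1))\mu\big).
$$
The first term is $e^{-\omega(\mu)}$. Averaging both bounds over $\tau$ and letting $\eta\to0$ proves part (b).

**Part (c).** Theorem 2 gives $P(U>0)\le e^{-\Omega(n)}$. Lemma 1 gives $P(U>0)\ge p_i^2p_jq(1-p_j)^{n-3}=e^{-O(n)}$.

**Part (d).** For each $(i,j)\in\mathcal E$, we have $\beta_{ij}\to1-p_i$, $\gamma_{ij}=1-p_j$ and $p_{ij}^{1/n}\to1$. Lemma 1 gives $\liminf P(U>0)^{1/n}\ge1-p_{\min}$.

For the upper bound, fix $(i,j)\in\mathcal E$ and a small $\delta>0$, and put $m=\lceil\delta n\rceil$. Suppose that the type sequence has $m$ type-$i$ vertices all preceding $m$ type-$j$ vertices. For large $n$ we have $q\le1/2$, so (4) bounds the conditional probability that $E(i,j)$ is unoriented by
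$$\big((1+z)e^{-z}\big)^m,\qquad z=(m-1)q\to\infty.$$
This is $e^{-\omega(n)}$. Lemma 2 applies to all other type sequences, so their total probability is at most (2). Sum over $\mathcal E$, take $n$-th roots, let $n\to\infty$, and then let $\delta\to0$. ∎
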